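# Minimal Ruin Probabilities for Insurers under CIR Interest Rates and Light-Tailed Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-capital behavior of the minimal infinite-horizon ruin probability of an insurer whose surplus earns a Cox–Ingersoll–Ross (CIR) short rate. Liabilities follow a jump diffusion, trading is frictionless, and market prices of risk are bounded while the rate is bounded. The traded assets enter the asymptotics only through the part $\hat\sigma$ of the rate volatility that cannot be hedged. For claims satisfying a steepness condition, which covers bounded claims and gamma or Weibull claims of shape above one, we obtain matching bounds from a local Lundberg equation. If $\hat\sigma=0$ and the initial rate is positive, this is the constant-rate equation. If $\hat\sigma>0$, a square-root equation replaces it. For bounded claims, any unhedgeable rate risk therefore asymptotically halves the logarithm of the ruin probability. For $\mathrm{Exp}(\xi)$ claims of intensity $\lambda$, there is a phase transition at the initial rate $r_c=\lambda\hat\sigma^2/(\kappa\theta)$, where $\kappa\theta$ is the CIR drift at zero. For $r>r_c$, Segerdahl's order $x^{\lambda/r-1}e^{-\xi x}$ persists. For $r<r_c$, the minimal ruin probability is $\exp\{-\xi x+(r_c-r+o(1))\sqrt{2\xi x}/\hat\sigma\}$. Explicit feedback hedges achieve all the upper bounds.

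## 1 Introduction

The effect of interest on solvency is one of the oldest questions in risk theory. Segerdahl [15] solved the model with a constant rate $r>0$ and $\mathrm{Exp}(\xi)$ claims of intensity $\lambda$. There the ruin probability at capital $x$ is asymptotic to a multiple of $x^{\lambda/r-1}e^{-\xi x}$. For general light-tailed claims, Embrechts and Schmidli [6] identified the exponential decay rate, and Asmussen and Nielsen [1] obtained finer bounds by integrating a local adjustment coefficient. Ruin minimization through investment was developed by Browne [3], Hipp and Plum [10], and Gaier, Grandits and Schachermayer [8]. Belkina and Luo [2] showed that Segerdahl's order survives optimal stock investment when the rate is constant.

Random returns have mostly been studied in regimes with power-law decay. Frolova, Kabanov and Pergamenshchikov [7] treated geometric Brownian returns, Collamore [5] Markov-dependent returns, and Hult and Lindskog [12] general investments with heavy-tailed claims. Light tails appear for perpetuities with independent discount factors bounded by one; see Goldie and Grübel [9], Hitczenko and Wesołowski [11], and Buraczewski et al. [4]. A nonnegative diffusion rate combined with light-tailed claims falls outside these theories. Paulsen's survey [14, Section 7] writes down the ruin equation for a diffusion short rate and reports that no results were then known for it. We know of no later solution in the light-tailed CIR case, even without control.

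Our starting point is the model of Karimi, Shokrollahi and Shahmoradi [13]. It combines a CIR rate, a stock, a bond, and jump-diffusion liabilities with exponential claims. They approximate an exponential-utility problem by a strategy that does not depend on the surplus, and they argue from simulations that interest-rate hedging reduces insolvency risk. This raises two questions. How much insolvency risk does a stochastic rate create, and how much of it can the best strategy remove?

We answer both for the infinite-horizon ruin probability at large capital, in a frictionless market whose prices of risk are bounded while the rate is bounded. Let $k$ be the cumulant function of the aggregate claims and $\hat\sigma$ the unhedgeable rate volatility. The answer is governed by two equations for a local decay rate $s=s(x)$:
$$
k(s)=rxs
\qquad\text{and}\qquad
k(s)=\frac{\kappa\theta}{\hat\sigma}\sqrt{2xs}. \tag{1.1}
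$$
The first is the leading part of the constant-rate equation of [1]. The second appears to be new.

- For steep claims (Definition 2.1), the second equation applies whenever $\hat\sigma>0$. The first applies when $\hat\sigma=0$ and the initial rate is positive.
- For claims of exponential type, an explicit critical initial rate separates the two regimes.
- For gamma claims of shape below one and a positive initial rate, rate risk does not affect the order of the ruin probability.

The proofs use explicit sub- and supersolutions. Integrating a local coefficient is the idea of [1], and pairing a supermartingale for one strategy with a submartingale for all strategies follows [8]. The reduction of a factor's variance to its unhedgeable part is familiar from Zariphopoulou [16]. No result of [13] is used.

Section 2 introduces the local coefficients, and Section 3 describes the model. Section 4 develops the verification tools. Section 5 contains the main theorems, and Section 6 evaluates them for standard claim laws. Section 7 concludes, and Appendix A collects the technical proofs.

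## 2 Preliminaries and Notation

Let $L$ be a compound Poisson process with intensity $\lambda>0$ and positive claims distributed as $Y$. Write
$$
\nu(dy)=\lambda\,\mathbb P(Y\in dy),\qquad
k(s)=\int(e^{sy}-1)\,\nu(dy),\qquad
\xi=\sup\{s:k(s)<\infty\}.
$$

**Assumption 2.1 (Effective claim intensity).** We have $\xi\in(0,\infty]$ and $k(s)\to\infty$ as $s\uparrow\xi$. Moreover, the limit
$$
\omega=\lim_{s\uparrow\xi}\frac{k(s)^2}{s\,k'(s)}
$$
exists in $(0,\infty]$.

**Definition 2.1 (Claim classes).** Claims are *steep* if Assumption 2.1 holds with $\omega=\infty$. They are *of exponential type* if, for some $\omega,\xi\in(0,\infty)$,
$$
\nu(dy)=e^{-\xi y}\big(\omega\xi+g(y)\big)\,dy,\qquad \sup_{y>0}\,(1+y)^2|g(y)|<\infty. \tag{2.1}
$$

Under (2.1), $k(s)\sim\omega\xi/(\xi-s)$ and $k'(s)\sim\omega\xi/(\xi-s)^2$, so Assumption 2.1 holds with the same $\omega$. Exponential claims satisfy (2.1) with $\omega=\lambda$. Finite mixtures of exponentials are also of exponential type.

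**Definition 2.2 (Local coefficients).** For $j\in\{1,2\}$ and $p>0$, put
$$
s_j(z)=\inf\{s\in(0,\xi):k(s)^j\ge zs\},\qquad
I_j(x;p)=\int_0^{x^+}s_j(py)\,dy .
$$

For a continuous function $S$ on $\mathbb R$ that is bounded below, define the jump operator
$$
\mathcal JS(x)=\int\big(e^{S(x)-S(x-y)}-1\big)\,\nu(dy).
$$
For functions of $(x,r)$, it acts on the first variable.

Unless stated otherwise, asymptotic notation refers to $x\to\infty$. In proofs it is uniform in time and in the range of rates under consideration. The letter $C$ denotes a positive constant that may change from line to line. We write $f\asymp g$ if $C^{-1}\le f/g\le C$ for large $x$.

**Lemma 2.1 (Properties of the local coefficients).** *Let Assumption 2.1 hold, and put $S=I_j(\cdot\,;p)$ and $s=S'$. For large $x$, the function $S$ is smooth and $k(s)^j=pxs$. Moreover,*
$$
s\uparrow\xi,\qquad xs'/s\to0,\qquad S\sim xs,\qquad \mathcal JS\le k(s).
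$$
*In particular, $s$ is slowly varying. If $j=2$ or $\omega=\infty$, then $\mathcal JS\sim k(s)$.*

*Proof.* The argument is given in Appendix A.1. ∎

## 3 Model Setup

Fix a filtration satisfying the usual conditions. With respect to it, $W$ is an $n$-dimensional Brownian motion and $L$ is compound Poisson as above. The short rate solves
$$
dr_t=\kappa(\theta-r_t)\,dt+\sigma\sqrt{r_t}\;\mathbf e\cdot dW_t,
$$
where $\kappa,\theta,\sigma>0$ and $\mathbf e$ is a unit vector. We write $a=\kappa\theta$. The Feller condition is not required.

A portfolio is described by its vector $v_t\in\mathbb R^n$ of exposures to $W$. The surplus satisfies
$$
dX_t=\big(r_tX_t+c+v_t\cdot\vartheta(t,r_t)\big)dt+(v_t-\beta)\cdot dW_t-dL_t. \tag{3.1}
$$
Here $c\in\mathbb R$ is the net premium rate, and $\beta\in\mathbb R^n$ describes the diffusive liabilities. The market price of risk $\vartheta$ is Borel and bounded on $[0,\infty)\times[0,R]$ for every $R<\infty$.

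**Definition 3.1 (Admissible strategy).** Fix a linear subspace $\mathcal V\subseteq\mathbb R^n$ and a locally bounded function $K:[0,\infty)\to[0,\infty)$. An exposure $v$ is *permitted* at rate $r$ if $\operatorname{dist}(v,\mathcal V)\le K(r)$. A strategy is *admissible* if it is progressively measurable, pathwise locally square integrable, and always permitted.

Thus $\mathcal V$ consists of the freely traded directions, and $K$ allows limited positions in other directions. The choice $K=0$ is allowed.

**Definition 3.2 (Value function).** The minimal ruin probability is
$$
\psi(x,r)=\inf_{v\text{ admissible}}\mathbb P\big(X_t<0\text{ for some }t\ge0\ \big|\ X_0=x,\ r_0=r\big).
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The *unhedgeable rate volatility* is
$$
\hat\sigma=\sigma\,|\mathbf e-\Pi\mathbf e| .
$$
The dynamics of [13] have the form (3.1) when the bond carries the usual CIR risk premium and is rolled over at a fixed time to maturity. With $\rho$ the stock–rate correlation, the main cases are as follows.

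| Freely traded assets | $\hat\sigma$ |
|---|---|
| Money market account only | $\sigma$ |
| Money market account and stock | $\sigma\sqrt{1-\rho^2}$ |
| Money market account and bond, with or without stock | $0$ |

The uncontrolled problem of [14, Section 7] with a CIR rate is the case $\mathcal V=\{0\}$, $K=0$.

## 4 Stochastic Control and the Reduced Hamiltonian

Let $R\in(0,\infty]$. A *test function* is a continuous map $\Phi:\mathbb R\times[0,R)\to\mathbb R$ with two properties:

- it is bounded below and nondecreasing in $x$;
- for some $x_1$, it is $C^2$ with $\Phi_x>0$ on $\{x>x_1\}$.

We say that $\Phi$ is *frozen below* $x_1$ if $\Phi(x,r)=\Phi(x_1,r)$ for $x<x_1$.

Let $\mathcal L^v$ be the generator of $(X,r)$, and put $\mathcal G^v\Phi=e^{\Phi}\mathcal L^ve^{-\Phi}$. On $\{x>x_1\}$, define
$$
h=\frac{\Phi_r}{\Phi_x},\qquad
\varepsilon=\frac{\Phi_{xx}}{\Phi_x^2},\qquad
\Gamma=\Phi_{rr}-2h\Phi_{xr}+h^2\Phi_{xx},\qquad
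v^\Phi=-\sigma\sqrt r\,h\,\Pi\mathbf e .
$$
When the bond is traded, $v^\Phi$ is the bond position of money duration $h$. The *reduced Hamiltonian* is
$$
H\Phi=\mathcal J\Phi-rx\Phi_x-a\Phi_r+\tfrac12\hat\sigma^2r\Phi_r^2-\tfrac12\sigma^2r\Gamma .
$$

**Proposition 4.1 (Reduction of the generator).** *For $\bar r<\infty$ and $\delta\in(0,1)$, there is a constant $C$, independent of $\Phi$, with the following property. Put*
$$
\mathcal E_\delta=\delta\hat\sigma^2r\Phi_r^2+C\big(1+\Phi_x^2+\sqrt r\,|\Phi_r|+rh_x^2\big).
$$
*Wherever $x>x_1$, $r\le\bar r$ and $|\varepsilon|\le\delta/2$, we have*
$$
\mathcal G^{v^\Phi}\Phi\le H\Phi+\mathcal E_\delta,\qquad
\mathcal G^v\Phi\ge H\Phi-\mathcal E_\delta\quad\text{for every permitted }v .
$$

*Proof.* Put $w=v-\beta$ and $u=\Phi_xw+\sigma\sqrt r\,\Phi_r\mathbf e$. Itô's formula gives
$$
\begin{aligned}
\mathcal G^v\Phi={}&\mathcal J\Phi-(rx+c+v\cdot\vartheta)\Phi_x-(a-\kappa r)\Phi_r+\tfrac12|u|^2\\
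&-\tfrac12\big(|w|^2\Phi_{xx}+2\sigma\sqrt r\,(w\cdot\mathbf e)\Phi_{xr}+\sigma^2r\Phi_{rr}\big).
\end{aligned}
$$
Substitute $w=u/\Phi_x-\sigma\sqrt r\,h\mathbf e$ and use $h_x=(\Phi_{xr}-h\Phi_{xx})/\Phi_x$. This yields
$$
\begin{aligned}
\mathcal G^v\Phi={}&\mathcal J\Phi-(rx+c+\beta\cdot\vartheta)\Phi_x-\big(a-\kappa r-\sigma\sqrt r\,\mathbf e\cdot\vartheta\big)\Phi_r-\tfrac12\sigma^2r\Gamma\\
&+\tfrac12(1-\varepsilon)|u|^2-u\cdot\big(\vartheta+\sigma\sqrt r\,h_x\mathbf e\big).
\end{aligned}
$$
By Young's inequality, the second line differs from $\frac12|u|^2$ by at most $\frac\delta2|u|^2+C(1+rh_x^2)$.

For permitted $v$, projection onto $\mathcal V^\perp$ gives $|u|\ge\hat\sigma\sqrt r\,|\Phi_r|-C\Phi_x$. For $v=v^\Phi$, we have $|u|\le\hat\sigma\sqrt r\,|\Phi_r|+|\beta|\Phi_x$. A second application of Young's inequality gives both bounds. ∎

**Theorem 4.1 (Verification).** *Let $\Phi$ be a test function, and let $x_0>\max(x_1,0)$.*

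*(a) Suppose that $R=\infty$, that $\Phi$ does not depend on $r$ for $r\ge\bar r$, and that $h=O(x)$. If $\mathcal G^{v^\Phi}\Phi\le0$ for $x\ge x_0$ and $r\le\bar r$, then $\psi\le Ce^{-\Phi}$ for $x\ge x_0$. This bound is achieved by using $v^\Phi$ until the surplus falls below $x_0$, and $v=0$ afterwards.*

*(b) Suppose that $R<\infty$ and $\Phi(x_0,r)\to\infty$ as $r\uparrow R$. If $\mathcal G^v\Phi\ge0$ for $x\ge x_0$, $r<R$ and all permitted $v$, then $\psi\ge C^{-1}e^{-\Phi}$ on that region.*

*Proof.* Let $\tau_0=\inf\{t:X_t<x_0\}$. The function $e^{-\Phi}$ is bounded, so the local super- and submartingales supplied by Itô's formula below are true ones.

(a) For $r\ge\bar r$, we have $v^\Phi=0$, and $\mathcal G^0\Phi$ depends on $r$ only through $-rx\Phi_x$. The assumed inequality therefore holds for all $r$. The feedback is locally Lipschitz in $x$ and has linear growth, so it defines an admissible strategy.

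Stopped at $\tau_0$, the process $e^{-\Phi(X_t,r_t)}$ is a supermartingale. On $\{\tau_0<\infty\}$, its final value is at least $\exp\{-\max_r\Phi(x_0,r)\}$. Ruin implies $\tau_0<\infty$, and the bound follows.

(b) Fix an admissible strategy. Let $T_b$ be the hitting time of a level $b>r$ by the CIR process; it is almost surely finite. For $r<b<R$, stopping the submartingale at $\tau_0\wedge T_b$ gives
$$
e^{-\Phi(x,r)}\le e^{-\inf\Phi}\,\mathbb P(\tau_0<T_R)+e^{-\Phi(x_0,b)} .
$$
Letting $b\uparrow R$, we obtain
$$
\mathbb P(\tau_0<T_R)\ge e^{\inf\Phi-\Phi(x,r)}. \tag{4.1}
$$

It remains to pass from level $x_0$ to ruin. For $N\ge1$, consider
$$
\tilde\Phi(x,r)=\frac{N\big((x+1)^+\big)^2}{R+1-r},\qquad r<R+1 .
$$
For $x\ge0$, put $z=\tilde\Phi_x\ge2N/(R+1)$. Then $|\varepsilon|\le1/z$ and
$$
\mathcal J\tilde\Phi\ge\int\big(e^{z(y\wedge1)/2}-1\big)\nu(dy).
$$
Each of $N$, $x+1$ and $(R+1-r)^{-1}$ is at most $Cz$. All other terms of $H\tilde\Phi-\mathcal E_{1/2}$ are therefore bounded by a polynomial in $z$ that does not depend on $N$. For large $N$, it follows that $\mathcal G^v\tilde\Phi\ge0$ for all $x\ge0$.

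Apply the argument for (4.1) to $\tilde\Phi$, conditionally on $\mathcal F_{\tau_0}$, with levels $0$ and $R+1$ in place of $x_0$ and $R$. On $\{\tau_0<T_R\}$, the conditional ruin probability is at least $\exp\{-N(x_0+1)^2\}$. This constant does not depend on the strategy. ∎

The next lemma produces the blow-up required in part (b), even when the rate is fully hedgeable.

**Lemma 4.1 (Localization in the rate).** *Let $S:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, and $C^2$ for large $x$. Suppose that $s=S'$ satisfies*
$$
\liminf s>0,\quad s=o(x),\quad S=O(xs),\quad s'=O(s/x),\quad \liminf\frac{\mathcal JS}{xs}>r_1>0 .
$$
*Put $\phi(r)=\big[1-((r-r_1)^+)^3\big]^{-1}$ for $r<r_1+1$. Then there is $x_0$ such that $\mathcal G^v(\phi S)\ge0$ for all $x\ge x_0$, $r<r_1+1$ and permitted $v$.*

*Proof.* The argument is given in Appendix A.2. ∎

## 5 Asymptotics of the Minimal Ruin Probability

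To motivate the results, take $\Phi=S(x)+r\,b(x)$ and $s=S'$. The leading terms of $H\Phi$ are
$$
\big(k(s)-ab\big)+r\big(\tfrac12\hat\sigma^2b^2-xs\big).
$$
Setting both brackets to zero gives the second equation in (1.1). Under Assumption 2.1, we accordingly define
$$
r_c=\frac{\omega\hat\sigma^2}{a},\qquad
\Lambda=\frac{2a^2}{\hat\sigma^2},\qquad
\mathcal I(x,r;p)=I_2(x;p)+\frac ra\sqrt{p\,I_2(x;p)} .
$$
If $\hat\sigma=0$, we set $r_c=0$ and do not use $\Lambda$. Constants below may depend on the initial rate and on $p_\pm$.

**Theorem 5.1 (Square-root Lundberg law).** *Let Assumption 2.1 hold. Suppose that $\hat\sigma>0$ and $0\le r<r_c$; for steep claims this allows every $r\ge0$. If $0<p_-<\Lambda<p_+$, then for large $x$,*
$$
C^{-1}e^{-\mathcal I(x,r;p_+)}\le\psi(x,r)\le Ce^{-\mathcal I(x,r;p_-)} .
$$

*Proof.* In both parts we write $S=I_2(\cdot\,;p)$ and $s=S'$. By Lemma 2.1,
$$
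\mathcal JS\sim k(s)\sim\sqrt{pS},\qquad xs\sim S,\qquad s^2=o(\sqrt S).
$$

*Upper bound.* Take $p=p_-$, and choose $B$ with $\sqrt p<aB<\sqrt\Lambda$. Then $\hat\sigma^2B^2<2$. Fix any $0<r_0<r_1<r_2<r_c$.

Let $\chi$ be smooth, with $\chi(r)=r$ on $[0,r_0]$, $0\le\chi'\le1$, and $\chi$ constant on $[r_1,\infty)$. Define
$$
\Phi(x,r)=S(x)+B\chi(r)\sqrt{S(x)},
$$
frozen below a large $x_1$.

We first estimate the jump term. Put $\omega'=\Lambda r_2/(2a)$, so that $\omega'<\omega$. By Assumption 2.1, $-(1/k)'(z)\le1/(\omega'z)$ for $z$ near $\xi$. For large $x$, it follows that
$$
\frac{k(s)}{k(z)}\ge1-\frac{k(s)(z-s)}{\omega's},\qquad s\le z<\xi. \tag{5.1}
$$
We have $\Phi_x=s+sB\chi/(2\sqrt S)$ and $aB\sqrt p<\Lambda$. Hence, for large $x$,
$$
\frac{k(s)(\Phi_x-s)}{\omega's}=\frac{\chi}{r_2}\cdot\frac{aB\,k(s)}{\Lambda\sqrt S}\le\frac{\chi}{r_2}\le\frac{r_1}{r_2}<1 .
$$
Since $k$ diverges at $\xi$, (5.1) forces $\Phi_x<\xi$ and
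$$
k(\Phi_x)\le \frac{k(s)}{1-\chi/r_2}\le(1+Cr)k(s).
$$
Choose $x_1$ so that this holds for all $x\ge x_1$. As $s$ is increasing,
$$
\mathcal J\Phi\le k\Big(\sup_{x_1<z\le x}\Phi_x(z,r)\Big)\le(1+Cr)k(s).
$$

The remaining quantities satisfy
$$
\Phi_x\sim s,\quad \Phi_{xx}=O(s/x),\quad \Phi_r=B\chi'\sqrt S,\quad \Phi_{xr}=O(\sqrt S/x).
$$
Consequently, $\varepsilon\to0$, $h=O(\sqrt x)$, $h_x\to0$ and $\Gamma=O(\sqrt S)$. Also $1-\chi'\le r/r_0$ and $\sqrt{rS}\le rS^{3/4}+S^{1/4}$. For $r\le r_1$, Proposition 4.1 now gives
$$
\mathcal G^{v^\Phi}\Phi\le\big(\sqrt p-aB+o(1)\big)\sqrt S+\big((\tfrac12+\delta)\hat\sigma^2B^2-1+o(1)\big)rS .
$$
Both coefficients are negative for small $\delta$ and large $x$. Theorem 4.1(a) yields
$$
\psi(x,r)\le Ce^{-\mathcal I(x,\,r\wedge r_0;\,p_-)}\qquad\text{for every }r\ge0. \tag{5.2}
$$
Since $r_0<r_c$ was arbitrary, the upper bound follows.

*Lower bound.* Take $p=p_+$, and choose $B$ with $\sqrt\Lambda<aB<\sqrt p$. Choose $\delta>0$ so that $A=(\frac12-3\delta)\hat\sigma^2$ satisfies $AB^2>1$, and put $N=\sigma^2/A$. For any $R$ above the initial rate, define
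$$
\Phi(x,r)=S(x)+Br\sqrt{S(x)}+N\log\frac R{R-r},\qquad \ell=\frac N{R-r}.
$$
Then $\mathcal J\Phi\ge\mathcal JS$, and
$$
\Phi_x\sim s,\quad \Phi_{xx}=O(s/x),\quad \Phi_r=B\sqrt S+\ell,\quad \Phi_{xr}=O(\Phi_r/x).
$$
Thus $\varepsilon\to0$, $h_x=O(\Phi_r/S)$ and $\Gamma=\ell^2/N+O(\Phi_r^2/S)$.

Use $C\sqrt r\,\Phi_r\le\delta\hat\sigma^2r\Phi_r^2+C'$ and $\Phi_r^2\ge B^2S+\ell^2$ in Proposition 4.1. For large $x$, we obtain
$$
\mathcal G^v\Phi\ge\big(\sqrt p-aB-o(1)\big)\sqrt S+\big(AB^2-1-o(1)\big)rS+\tfrac12Ar\ell^2-a\ell .
$$
The sum of the last two terms is bounded below on $[0,R)$. The right side is therefore positive for large $x$, and Theorem 4.1(b) applies. This proves the lower bound, and it does so for every $r\ge0$. ∎

**Theorem 5.2 (Full hedging restores the constant-rate law).** *Suppose that claims are steep, $\hat\sigma=0$ and $r>0$. If $0<p_-<r<p_+$, then for large $x$,*
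$$
C^{-1}e^{-I_1(x;p_+)}\le\psi(x,r)\le Ce^{-I_1(x;p_-)} .
$$

*Proof.* Denote the initial rate by $r_0$. For $S=I_1(\cdot\,;p_+)$, Lemma 2.1 gives $\mathcal JS\sim p_+xS'$. Lemma 4.1 with $r_1=r_0$ and Theorem 4.1(b) then give the lower bound.

For the upper bound, let $S=I_1(\cdot\,;p_-)$ and $s=S'$. Define
$$
\Phi(x,r)=\phi(r)S(x),\qquad \phi(r)=1-\eta\big((r_0-r)^+\big)^3,
$$
where $\eta\in(0,1)$ is small enough that $\phi\ge\frac12$.

For $\Delta,M\ge0$, we have $e^{\phi\Delta}\le e^M+e^{-M(1-\phi)}e^\Delta$. Hence
$$
\mathcal J\Phi\le\lambda e^M+e^{-M(1-\phi)}p_-xs .
$$
Moreover, $h=\phi'S/(\phi s)=O(x)$, $h_x=O(1)$, $\varepsilon\to0$ and $\Phi_r+|\Gamma|\le C\eta xs$. We also have $C\sqrt r\,\Phi_r\le\frac a2\Phi_r+C'r\Phi_r$. On $[0,r_0]$, Proposition 4.1 with $\hat\sigma=0$ gives
$$
\frac{\mathcal G^{v^\Phi}\Phi}{xs}\le p_-e^{-M(1-\phi(r))}-\Big[(1-C\eta)r+\frac a2\phi'(r)\Big]+o(1), \tag{5.3}
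$$
with $C$ independent of $\eta$ and $M$.

Choose $\eta$ so that $(1-C\eta)r_0>p_-$. The bracket is then continuous and strictly positive on $[0,r_0]$, and it exceeds $p_-$ near $r_0$. Away from $r_0$, the quantity $1-\phi$ has a positive lower bound. For large $M$ and then large $x$, the right side of (5.3) is therefore negative on all of $[0,r_0]$. Theorem 4.1(a) completes the proof, since $\phi(r_0)=1$. ∎

For claims of exponential type, both mechanisms occur in the same market.

**Theorem 5.3 (Critical short rate).** *Suppose that claims are of exponential type.*

*(i) If $r>r_c$, then*
$$
\psi(x,r)\asymp x^{\omega/r-1}e^{-\xi x}.
$$
*In particular, this holds for every $r>0$ when $\hat\sigma=0$.*

*(ii) If $\hat\sigma>0$ and $0\le r\le r_c$, then*
$$
\log\psi(x,r)=-\xi x+\frac{r_c-r}{\hat\sigma}\sqrt{2\xi x}+o(\sqrt x).
$$

*Proof.* Part (i) is proved in Appendix A.3. For (ii), the relation $k(s)\sim\omega\xi/(\xi-s)$ gives $\xi-s_2(z)\sim\omega\sqrt{\xi/z}$. Therefore
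$$
\mathcal I(x,r;p)=\xi x-\Big(\frac{2\omega}{\sqrt p}-\frac{r\sqrt p}{a}+o(1)\Big)\sqrt{\xi x}.
$$
At $p=\Lambda$, the coefficient in parentheses tends to $\sqrt2\,(r_c-r)/\hat\sigma$. Letting $p_\pm\to\Lambda$ in Theorem 5.1 proves (ii) for $r<r_c$. At $r=r_c$, the lower bound of that theorem still applies. The upper bound follows from (5.2) by letting $r_0\uparrow r_c$ as well. ∎

The following result completes the gamma family.

**Proposition 5.1 (Gamma claims of small shape).** *Suppose that $Y$ is gamma with rate $\xi$ and shape $\alpha\in(0,1)$. For every $\hat\sigma\ge0$ and $r>0$,*
$$
\psi(x,r)\asymp x^{\alpha-2}e^{-\xi x}.
$$

*Proof.* The argument is given in Appendix A.4. ∎

## 6 Explicit Rates and Economic Implications

**Corollary 6.1 (Standard steep claims).** *Let $r>0$. Put $(j,p)=(1,r)$ if $\hat\sigma=0$, and $(j,p)=(2,\Lambda)$ if $\hat\sigma>0$.*

*(a) If $Y$ is bounded with essential supremum $\bar y$, then*
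$$
-\log\psi(x,r)\sim\frac{x\log x}{j\,\bar y}.
$$

*(b) If $\mathbb P(Y>y)=e^{-y^m}$ with $m>1$, then*
$$
-\log\psi(x,r)\sim m\,x\Big(\frac{\log x}{j(m-1)}\Big)^{1-1/m}.
$$

*(c) If $Y$ is gamma with rate $\xi$ and shape $\alpha>1$, then*
$$
\log\psi(x,r)+\xi x\sim\frac{j\alpha}{j\alpha-1}\Big(\frac{\lambda^j}{p}\Big)^{1/(j\alpha)}(\xi x)^{1-1/(j\alpha)}.
$$

*Proof.* As $s\to\infty$, we have $\log k(s)\sim\bar ys$ in case (a). In case (b), Laplace's method gives $\log k(s)\sim(m-1)(s/m)^{m/(m-1)}$. Since $k'(s)\le k(s+1)$, both laws are steep. Lemma 2.1 gives $j\log k(s_j(z))\sim\log z$ and $I_j(x;p)\sim xs_j(px)$. Substitution in Theorems 5.1 and 5.2 proves (a) and (b).

In case (c), $k(s)=\lambda[(\xi/(\xi-s))^\alpha-1]$. The law is steep, and
$$
\xi-s_j(z)\sim\xi\Big(\frac{\lambda^j}{\xi z}\Big)^{1/(j\alpha)} .
$$
Integrate this relation and let $p_\pm\to p$. For $j=2$, the square-root term in $\mathcal I$ is of lower order because $\alpha>1$. ∎

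**Remark 6.1 (Value of the bond).** For bounded claims, any $\hat\sigma>0$ asymptotically halves the logarithm of the minimal ruin probability. An imperfectly correlated stock does not repair this, however large the position. For exponential claims, free trading in the bond changes the ruin probability by at most a bounded factor when $r>r_c$. When $0<r<r_c$, it divides the ruin probability by
$$
\exp\big\{(r_c-r+o(1))\sqrt{2\xi x}/\hat\sigma\big\}.
$$
Here $r_c$ and $\hat\sigma$ refer to the market without the bond.

**Remark 6.2 (The hedge must grow with the surplus).** Consider a rule $v(t,r)$ that ignores the surplus and is bounded while the rate is bounded. It is admissible for $\mathcal V=\{0\}$ and a suitable $K$. It therefore obeys the lower bounds with $\hat\sigma=\sigma$, as an insurer holding only cash does. Surplus-independent hedges of the kind proposed in [13] thus give no improvement on these scales when used over an infinite horizon with such bounds.

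By contrast, the hedge in Theorem 5.2 has money duration proportional to $x$ once the rate falls below its initial level. For claims of exponential type, Appendix A.3 shows that duration $O(\sqrt x)$ suffices.

**Remark 6.3 (A numerical example).** The baseline parameters of [13] are $\kappa=0.6$, $\theta=0.05$, $\sigma=0.1$, $\lambda=0.5$ and $\rho=-0.3$. They give $r_c\approx16.7\%$ with cash only, $r_c\approx15.2\%$ with the stock, and $r_c=0$ with the bond. Without the bond, their initial rate of $4\%$ lies well inside the region where Segerdahl's order fails.

## 7 Conclusion

For steep claims, unhedgeable CIR risk replaces the constant-rate Lundberg equation by a square-root equation. At positive initial rates, a surplus-dependent bond hedge restores the constant-rate equation. Exponential claims are the boundary case within the gamma family, and for them the regime changes at $r_c=\lambda\hat\sigma^2/(\kappa\theta)$. Premiums, diffusive liabilities and market prices of risk do not affect any of the rates obtained.

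The results do not identify multiplicative constants or the exact order of $\psi$ when $r\le r_c$. Purely diffusive liabilities and short rates that can become negative also remain to be treated.

## Appendix A Technical Proofs

### A.1 Proof of the Properties of the Local Coefficients (Lemma 2.1)

For every $M>0$,
$$
zk'(z)\ge M\int_{zy\ge M}e^{zy}\,\nu(dy)\ge M\big(k(z)-\lambda e^M\big).
$$
Hence $zk'(z)/k(z)\to\infty$ as $z\uparrow\xi$.

The function $k(z)^j/z$ increases strictly to infinity. Thus $s\uparrow\xi$, and for large $x$ the function $s$ is smooth and solves $k(s)^j=pxs$. Logarithmic differentiation gives
$$
\frac{xs'}{s}=\Big(\frac{j\,s\,k'(s)}{k(s)}-1\Big)^{-1}\to0 .
$$
So $s$ is slowly varying. Since $(xs)'\sim s$, we also have $S\sim xs$. Monotonicity of $s$ gives $S(x)-S(x-y)\le sy$, and hence $\mathcal JS\le k(s)$.

For the reverse estimate, fix $\eta\in(0,1)$ and put $\tilde s=s((1-\eta)x)$. Then
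$$
\mathcal JS\ge\int_{y\le\eta x}(e^{\tilde sy}-1)\,\nu(dy)\ge k(\tilde s)-\frac{k'(\tilde s)}{\eta x}.
$$
If $j=2$, then $k'(\tilde s)/k(\tilde s)=O(k(\tilde s)/\tilde s)=O(\sqrt x)$. If $j=1$ and $\omega=\infty$, the same ratio is $o(k(\tilde s)/\tilde s)=o(x)$. In both cases, $\mathcal JS\ge(1-o(1))k(\tilde s)$.

Slow variation gives $k(\tilde s)/k(s)\to(1-\eta)^{1/j}$. Let $\eta\downarrow0$. ∎

### A.2 Proof of the Localization Lemma (Lemma 4.1)

Put $\Phi=\phi S$ and $z=(r-r_1)^+\in[0,1)$. Then $\phi$ is $C^2$, its first two derivatives are nonnegative, and
$$
\phi-1\ge z^3,\qquad \phi'+\phi''+(\phi')^2\le36z\phi^4 .
$$
The hypotheses on $S$ give
$$
\varepsilon=O(1/x),\qquad h_x=O(\phi'),\qquad \Phi_r+|\Gamma|\le Cz\phi^4xs .
$$

For $\Delta,M\ge0$, we have $e^{\phi\Delta}-1\ge e^{M(\phi-1)}(e^\Delta-e^M)$. To check this, consider $\Delta\le M$ and $\Delta>M$ separately. Choose $p$ with $r_1<p<\liminf\mathcal JS/(xs)$. For $M\ge4$ and large $x$,
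$$
\mathcal J\Phi\ge e^{M(\phi-1)}\big(\mathcal JS-\lambda e^M\big)\ge p\,e^{(M-4)z^3}\phi^4xs .
$$
Proposition 4.1 with $\delta=\frac12$ now yields
$$
\frac{\mathcal G^v\Phi}{\phi^4xs}\ge p\,e^{(M-4)z^3}-r_1-Cz-o(1),
$$
with $C$ independent of $M$. For small $z$, the right side is bounded away from zero because $p>r_1$. For the remaining $z$, the same holds once $M$ is large. ∎

### A.3 Proof of the Supercritical Order (Theorem 5.3(i))

Denote the initial rate by $r_0>r_c$.

**Step 1: A jump estimate.** Let $q$ range over a compact subset of $(0,\infty)$. Fix $\eta\in(0,1)$ below the minimum of that set. Define
$$
G_q^\pm(x)=\xi x-(q-1)\log x\pm x^{-\eta},
$$
frozen below an $x_1\ge1$ so large that these functions are positive and increasing on $[x_1,\infty)$. We claim that, uniformly in $q$ and for large $x$,
$$
\pm\Big(\frac{\omega\xi x}{q}-\mathcal JG_q^\pm\Big)\ge C^{-1}x^{1-\eta}. \tag{A.1}
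$$

For $x_1\le z\le x$,
$$
e^{G^\pm_q(x)-G^\pm_q(z)}=e^{\xi(x-z)}(z/x)^{q-1}e^{\mp(z^{-\eta}-x^{-\eta})}.
$$
Claims larger than $x-x_1$ contribute $O(x^{1-q})$ to $\mathcal JG_q^\pm$. The remainder $g$ in (2.1) contributes at most
$$
C\int_{x_1}^x\frac xz\,(1+x-z)^{-2}\,dz=O(1)
$$
in absolute value. Therefore
$$
\mathcal JG_q^\pm=\omega\xi\int_{x_1}^x(z/x)^{q-1}e^{\mp(z^{-\eta}-x^{-\eta})}\,dz+O(1+x^{1-q}).
$$
Without the exponential factor, the integral equals $x/q+O(x^{1-q})$. That factor is at most one for $G^+_q$ and at least one for $G^-_q$. On $[x/4,x/2]$, it differs from one by at least $C^{-1}x^{-\eta}$. This proves (A.1).

Now let $q(r)$ be smooth and positive, and let $\Phi=G^\pm_{q(r)}(x)$ on a compact interval of rates. There
$$
\Phi_x=\xi+O(1/x),\quad \Phi_{xx}=O(x^{-2}),\quad \Phi_{xr}=O(1/x),\quad \Phi_r,\Phi_{rr}=O(\log x).
$$
Consequently,
$$
H\Phi=\mathcal J\Phi-r\xi x+O(\log^2x),\qquad \mathcal E_\delta=O(\log^2x). \tag{A.2}
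$$

**Step 2: The lower bound.** Put $r_1=r_0+1$. Choose a smooth positive function $q$ such that:

- $rq(r)\le\omega$ on $[0,r_1]$, with equality at $r_0$ and strict inequality at $r_1$;
- $q$ is constant on $[r_1,\infty)$.

Let $\Phi=\phi(r)G^-_{q(r)}(x)$, with $\phi$ as in Lemma 4.1.

For $r\le r_1$, (A.1), (A.2) and Proposition 4.1 give $\mathcal G^v\Phi\ge0$ at large $x$. For $r\ge r_1$, Lemma 4.1 applies to $S=G^-_{q(r_1)}$, because $\liminf\mathcal JS/(xS')\ge\omega/q(r_1)>r_1$. Theorem 4.1(b) then gives
$$
\psi(x,r_0)\ge C^{-1}x^{\omega/r_0-1}e^{-\xi x}.
$$

**Step 3: The upper test function.** Now choose $r_1\in(r_c,r_0)$. The inequality $r_1>r_c$ allows us to choose $B>0$ and $r_*\in(0,r_1)$ with
$$
\hat\sigma^2B^2<2\xi,\qquad \frac{2\omega\xi}{B(r_1-r_*)}<aB. \tag{A.3}
$$
Next choose $\delta\in(0,1)$ and $N$ so that
$$
\mu:=\xi-(\tfrac12+\delta)\hat\sigma^2B^2-\tfrac12\sigma^2B\delta>0,\qquad
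N>\max\Big\{1,\ \frac\omega{r_1},\ \frac{\omega\xi}{\mu r_*}\Big\}.
$$
Take smooth functions $q$ and $\Psi$ such that:

- $q=N$ on $[0,r_1]$, and $q$ is constant on $[r_0+1,\infty)$;
- $rq(r)\ge\omega$ on $[r_1,\infty)$, with equality at $r_0$;
- $\Psi=0$ on $(-\infty,0]$, $0\le\Psi''\le\delta$, and $\Psi'=1$ for all large arguments.

Define
$$
\Phi(x,r)=G^+_{q(r)}(x)-B\,\Psi\big((r_1-r)\sqrt x\big), \tag{A.4}
$$
frozen below a large $x_1$. Since $\Phi_x=\xi+O(x^{-1/2})$, this is a test function, and $h=O(\sqrt x)$. The subtracted term is nondecreasing in $x$, so $\mathcal J\Phi\le\mathcal JG^+_{q(r)}$.

**Step 4: Verification.** On $[r_1,r_0+1]$, the term with $\Psi$ vanishes. There (A.1) and (A.2) give $\mathcal G^{v^\Phi}\Phi\le0$ for large $x$.

On $[0,r_1]$, with the derivatives of $\Psi$ evaluated at $(r_1-r)\sqrt x$,
$$
\Phi_r=B\sqrt x\,\Psi',\quad \Phi_{rr}=-Bx\Psi'',\quad \Phi_{xr}=O(x^{-1/2}),\quad \Phi_{xx}=O(x^{-3/2}).
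$$
The last two bounds use that $\Psi''$ has compact support. Thus $\Gamma=-Bx\Psi''+O(1)$ and $h_x\to0$. Proposition 4.1 yields
$$
\mathcal G^{v^\Phi}\Phi\le\mathcal J\Phi-aB\sqrt x\,\Psi'-\mu rx+O(1+\sqrt{rx}). \tag{A.5}
$$

If $r_*\le r\le r_1$, then $\mathcal J\Phi\le\omega\xi x/N$ by (A.1). By the choice of $N$, (A.5) is negative for large $x$.

If $r\le r_*$ and $x$ is large, then $\Psi'((r_1-r)\sqrt z)=1$ for all $z\ge x/2$. Since $N\ge1$,
$$
\Phi(x,r)-\Phi(x-y,r)\le
\begin{cases}
\xi y-\dfrac{B(r_1-r_*)}{2\sqrt x}\,y, & y\le x/2,\\[2mm]
\xi\,(y\wedge x)-C^{-1}\sqrt x, & y>x/2 .
\end{cases} \tag{A.6}
$$
Integration against (2.1) gives
$$
\mathcal J\Phi\le\frac{2\omega\xi\sqrt x}{B(r_1-r_*)}+O(1).
$$
The sum of the last two terms in (A.5) is bounded above. By (A.3), the right side of (A.5) is again negative for large $x$. Theorem 4.1(a) gives
$$
\psi(x,r_0)\le Cx^{\omega/r_0-1}e^{-\xi x}. \qquad ∎
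$$

### A.4 Proof for Gamma Claims of Small Shape (Proposition 5.1)

The results of Section 4 do not use Assumption 2.1. Let $r_0>0$ be the initial rate.

*Lower bound.* Let $S(x)=N+\xi x+(2-\alpha)\log x$ for $x\ge1$. Put $S=0$ on $(-\infty,0]$, and interpolate linearly on $[0,1]$. Since $\mathcal JS\ge(e^{S(x)}-1)\,\nu([x,\infty))$, we have
$$
\liminf\frac{\mathcal JS}{xS'}\ge C^{-1}e^N,
$$
with $C$ independent of $N$. For large $N$, apply Lemma 4.1 with $r_1=r_0$, and then Theorem 4.1(b).

*Upper bound.* Fix $0<r_*<r_1<r_0$ and $B>0$ with $\hat\sigma^2B^2<2\xi$. Choose $\delta$, $\mu$ and $\Psi$ as in Step 3 above. Let $q$ be smooth with values in $[\alpha-1,1]$, with $q=1$ on $[0,r_1]$ and $q=\alpha-1$ on $[r_0,\infty)$.

Use the test function (A.4), with $G^+_q$ replaced by $\xi x-(q-1)\log x$. Estimates (A.2), (A.5) and (A.6) remain valid on their respective ranges of rates. Since $(z/x)^{q-1}\le(z/x)^{\alpha-2}$ for $z\le x$, we have for $x\ge2x_1$
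$$
\mathcal J\Phi\le C\int_{x_1}^x(z/x)^{\alpha-2}(x-z)^{\alpha-1}dz+C(x_1/x)^{\alpha-2}x^{\alpha-1}\le C\big(x_1^{\alpha-1}x+x^\alpha\big),
$$
with $C$ independent of $x_1$.

Take $x_1$ so large that $\mathcal J\Phi\le\frac12\mu r_*x$ for large $x$. Then (A.2) and (A.5) give $\mathcal G^{v^\Phi}\Phi\le0$ on $[r_*,r_0]$. For $r\le r_*$, (A.6) gives $\mathcal J\Phi=O(x^{\alpha/2})=o(\sqrt x)$, so (A.5) is negative there too. Theorem 4.1(a) completes the proof. ∎
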